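\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cla}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iy}{\infty}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Steady-State Behavior of Batch Sampling in Cloud Storage Systems\\ When the Code and the Load Vary with the System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ exponential servers that store files under an $(L,k)$ Maximum Distance Separable code. Requests form a Poisson stream, and each is sent to the $k$ shortest of $L$ uniformly chosen queues. For a fixed code and a fixed load $\lambda<1$, Friedlander showed that the stationary occupancy measure converges to the fixed point of the mean field ODE. We let $L$, $k$ and $\lambda$ depend on $n$ in an arbitrary way, with $\lambda$ bounded away from zero. We prove that the Kolmogorov distance between the stationary occupancy measure and the fixed point tends to zero in probability if and only if
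\[
k=o(n)\qquad\text{and}\qquad \min\{k,L-k\}=o\big(n(1-\lambda)\big).
\]
If this condition fails, so does every other deterministic approximation, and the queues are not asymptotically independent. We also find the exact order of the expected Wasserstein distance in two regimes. For loads in a compact subset of $(0,1)$ it is $\sqrt{k/n}$, uniformly over all $1\le k\le L\le n$. For $\lambda\ge1/2$ and bounded storage overhead $L/k$, it is $\sqrt{k/(n(1-\lambda)(1-\lambda k/L))}$ under the displayed condition. The main tool is a closed system of inequalities for Laplace transforms.

\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60K35, 90B22, 68M20.

\noindent{\bf Keywords:} Mean field approximations, batch sampling, MDS coding, interchange of limits, heavy traffic, positive association.
\end{abstract}

\section{Introduction}
A storage system that uses a Maximum Distance Separable (MDS) code keeps each file in $L$ pieces on different servers, and any $k$ of the pieces suffice to read it. Under Batch Sampling, a request goes to the $k$ servers with the shortest queues among these $L$. Li, Ramamoorthy and Srikant \cite{LRS} identified a queue length distribution $\bar u$ that should describe such a system in steady state when the number of servers $n$ is large. Friedlander \cite{F} showed that $\bar u$ is the stable fixed point of the mean field ODE of \cite{BF}. The interchange of limits theorem \cite[Theorem 2.4]{F} then states that, for fixed $L$, $k$ and load $\lambda$, the invariant law of the occupancy measure converges to $\delta_{\bar u}$ as $n\to\iy$.

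That theorem does not say how large $n$ must be in relation to the code or to the spare capacity $1-\lambda$. For a long code the usual mean field estimates deteriorate. One request changes $k$ queues at once, and the drift of the ODE is a polynomial of degree $L$ that develops a corner as $k$ grows.

Here we determine exactly when the interchange of limits survives. Let $1\le k\le L\le n$ and $\lambda<1$ depend on $n$, with $\lambda$ bounded away from zero. Theorem \ref{thm:interchange} shows that the stationary occupancy measure approaches $\bar u$ in Kolmogorov distance if and only if $k=o(n)$ and $\min\{k,L-k\}=o(n(1-\lambda))$. Thus the mean number of idle servers has to be large compared with the smaller of the number of data pieces and the number of parity pieces.

Two further results give matching upper and lower bounds on the expected Wasserstein distance. Theorem \ref{thm:fixed} covers all codes, for loads in a compact subset of $(0,1)$. Theorem \ref{thm:heavy} covers loads $\lambda\ge 1/2$, for codes with $L/k$ bounded, when $k/n$ and $\min\{k,L-k\}/(n(1-\lambda))$ are below a small constant. We do not determine the order of the error when $L/k\to\iy$ and $\lambda\to1$ together, although Theorem \ref{thm:interchange} includes that case.

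Our upper bounds make no use of convergence over finite time intervals. Consider the number of tasks in position $j$ or higher in their queues. We show that the ratios of the Laplace transforms of these numbers, at consecutive values of $j$, satisfy inequalities that are a small perturbation of the recursion defining $\bar u$. We combine this with positive association of the invariant law.

Section \ref{sec:main} describes the model and states the results. Section \ref{sec:lemma} collects estimates on the fixed point, and Section \ref{sec:laplace} proves the inequalities for Laplace transforms. Theorems \ref{thm:fixed}, \ref{thm:heavy} and \ref{thm:interchange} are proved in Sections \ref{sec:fixed}, \ref{sec:heavy} and \ref{sec:interchange}.

\subsection{Related Work}
The case $k=1$ is the supermarket model of \cite{VDK,M}, often formulated with sampling with replacement. For fixed $L$ and $\lambda$, its stationary fluctuations and bias are studied in \cite{Gr,LM,Ga}. For $L=2$, Ying \cite{Y} bounds the error of the fixed point when $1-\lambda$ is of order $n^{-\alpha}$ with $\alpha<1/5$; see also \cite{HLY}. Kalimulina \cite{K} shows that for fixed $L$ and $\lambda=1-1/n$ the centered occupancy measure has a random limit along subsequences, in agreement with Theorem \ref{thm:interchange}. Several regimes with $k=1$, $L\to\iy$ and $\lambda\to1$ are treated in \cite{BFL,LY,VCM}.

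Our main concern is the dependence on $k$, about which less is known. Ying, Srikant and Kang \cite{YSK} study large batches with $L/k$ and $\lambda$ fixed, mainly for a variant in which one queue may receive several tasks of a request. The paper \cite{MBLW} contains a fluid limit for $k\to\iy$, $k=o(n)$, when $L/k$ is so large that tasks find idle servers. For $L=k$ and fixed load, Wang et al.\ \cite{W} prove that $k$ queues are jointly asymptotically independent if $k=o(n^{1/4})$, and that independence fails if $k$ is proportional to $n$. Their positive result concerns a growing number of queues and is not implied by ours. We know of no earlier criterion that covers all codes and loads, and of no sharp error bound that is uniform in the code.

Several of our tools are classical. The tail sums $v_j$ come from \cite{VDK}, and coupling queues by rank is used in \cite{T}. Positive association of monotone processes goes back to Harris \cite{H}. Setting stationary drifts equal to zero is the method of \cite{ES}. Potentials of centered loads, as in Lemma \ref{lem:spread}, appear in \cite{PTW,K}. The comparison of sampling with and without replacement in Section \ref{sec:lemma} is in the spirit of \cite{DF}.

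\subsection{Notation}
For a sequence $x$, put $\|x\|_1=\sum_j|x_j|$ and $\|x\|_\iy=\sup_j|x_j|$. Applied to the difference of the tail sequences of two laws on $\NN_0$, these are the Wasserstein and Kolmogorov distances. Norms of random variables are written $\|\cdot\|_{L^p}$. We write $a_+$ and $a_-$ for positive and negative parts, $a\wedge b$ and $a\vee b$ for minimum and maximum, and $\Bin(N,x)$ for a binomial random variable. Positive constants $c,C$ may change from line to line. They are absolute unless a dependence is stated.

\section{Model and Results}\label{sec:main}
Let $1\le k\le L\le n$ and $0<\lambda<1$. As in \cite{F}, each of $n$ servers has an infinite FIFO queue, and every set of $L$ servers stores the same number of files. A request therefore selects a uniformly random set of $L$ servers. It places one task in each of the $k$ shortest of their queues, with ties broken at random. In \cite{F} requests arrive at rate $n\lambda$ and service times are exponential with mean $1/k$. We slow time by the factor $k$, which does not change the invariant law. Thus requests form a Poisson process of rate $n\lambda/k$, and each server works at rate one.

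The vector of queue lengths has a unique invariant law (see \cite{LRS}, or Section \ref{sec:laplace}), which is exchangeable. Let $Q=(Q_1,\dots,Q_n)$ have this law. Suppressing $n$ in the notation, put
\[
u_j=\frac1n\sum_{a=1}^n1_{\{Q_a\ge j\}}\quad(j\ge0),\qquad v_j=\sum_{i\ge j}u_i\quad (j\ge1).
\]
The sequence $u$ represents the occupancy measure, and $v_1$ is the average queue length. We will use the parameters
\begin{equation}\label{eq:par}
d=\frac Lk,\quad \kappa=1-\frac kL,\quad \eps=1-\lambda,\quad \beta=1-\frac{\lambda k}{L},\quad
\Delta=\frac{k\beta}{n\eps},\quad \sigma=\sqrt{\frac{k}{n\eps\beta}} .
\end{equation}
Note that $\beta=\eps+\lambda\kappa\ge\eps\vee\kappa$, that $\sigma=\sqrt\Delta/\beta$, and that $k/(n\eps)=\sigma\sqrt\Delta$.

Define
\[
g(x)=\frac1k\,\E\big(\Bin(L,x)-L+k\big)_+,\qquad x\in[0,1].
\]
This is the function $f/k$ of \cite{F}. The fixed point of the mean field ODE is given by
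\begin{equation}\label{eq:fixed}
\bar u_0=1,\qquad \bar u_{j+1}=\lambda g(\bar u_j).
\end{equation}
The finite system is governed by a slightly different function. For $nx\in\{0,\dots,n\}$, mark $nx$ servers, let $N$ be the number of marked servers in a uniform $L$-set, and put $g_n(x)=k^{-1}\E(N-L+k)_+$. Extend $g_n$ to $[0,1]$ by linear interpolation. In state $u$, a request sends on average $kg_n(u_j)$ tasks to queues of length at least $j$.

Let $\hat u$ solve \eqref{eq:fixed} with $g_n$ in place of $g$, and let $\bar v_j$ and $\hat v_j$ be the tail sums of $\bar u$ and $\hat u$. We write $\bar u_j(\lambda')$, and so on, for the same quantities at another load $\lambda'$. All are nondecreasing in the load. Finally, put
\[
\ell_0=0,\qquad \ell_j=\eps(1+d+\dots+d^{j-1}).
\]

\begin{lemma}\label{lem:g}
The following hold for all $n,L,k,\lambda$.
\begin{enumerate}
\item[i)] The functions $g$ and $g_n$ are convex, nondecreasing and $d$-Lipschitz, and they fix $0$ and $1$. Moreover $g(x)=\E g_n(\Bin(n,x)/n)$.
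\item[ii)] $g_n(x)\le g(x)\le x^d\le x-\kappa x(1-x)$ for $x\in[0,1]$.
\item[iii)] $1-\ell_j\le\hat u_j\le\bar u_j\le e^{-\ell_j}$ and $\bar u_j-\bar u_{j+1}\le\beta$ for all $j$. Also $\|\bar u-\hat u\|_1\le L/(n\eps)$.
\item[iv)] For $0<\lambda'\le\lambda$ and $j\ge1$,
\[
\bar v_j(\lambda)-\bar v_j(\lambda')\le C\,\frac{\lambda-\lambda'}{\eps\beta}\sqrt{\bar u_{j-1}(\lambda)},
\]
and the same is true with $\hat v,\hat u$ in place of $\bar v,\bar u$.
\end{enumerate}
\end{lemma}

The lemma is proved in Section \ref{sec:lemma}. The next result compares the finite system with perturbations of \eqref{eq:fixed}. For real $s$ let $\lambda_s=\lambda e^{2sk/n}$. For $s>0$ and $x\in[0,1]$ let
\begin{equation}\label{eq:G}
G_s(x)=\sup\big\{\E g(U):\ U\text{ is a $[0,1]$-valued random variable with }\E e^{sU}\le e^{sx}\big\}.
\end{equation}
The function $G_s$ is nondecreasing, and $g(x)\le G_s(x)\le x$.

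\begin{proposition}\label{prop:laplace}
Let $j\ge1$.
\begin{enumerate}
\item[i)] Suppose $s>0$ and $\lambda_s<1$. Put $z_1=\lambda_s$ and $z_{i+1}=\lambda_sG_s(z_i)$. Then $\E e^{sv_j}\le\exp(s\sum_{i\ge j}z_i)$.
\item[ii)] Suppose $s<0$. Then $\E e^{sv_j}\le e^{s\hat v_j(\lambda_s)}$ and $\E e^{su_j}\le e^{s\hat u_j(\lambda_s)}$.
\end{enumerate}
\end{proposition}

The proof is in Section \ref{sec:laplace}. Our first theorem gives the rate in \cite[Theorem 2.4]{F}, uniformly over all codes.

\begin{theorem}\label{thm:fixed}
Let $0<\underline\lambda\le\overline\lambda<1$. There are $c,C>0$, depending only on $\underline\lambda$ and $\overline\lambda$, such that for all $\lambda\in[\underline\lambda,\overline\lambda]$ and all $1\le k\le L\le n$,
\[
c\sqrt{k/n}\le\E\|u-\bar u\|_1\le C\sqrt{k/n}.
\]
\end{theorem}

This is proved in Section \ref{sec:fixed}. When the storage overhead is bounded, we can also find the dependence on the load.

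\begin{theorem}\label{thm:heavy}
Let $D\ge1$. There are $\Delta_0,c,C>0$, depending only on $D$, with the following property. If $L/k\le D$, $1/2\le\lambda<1$ and $\Delta\le\Delta_0$, then
\[
c\sigma\le\E|v_1-\bar v_1|\le\E\|u-\bar u\|_1\le C\sigma,
\]
and for all $j\ge1$ and $t\ge0$,
\begin{equation}\label{eq:tail}
\PP(|v_j-\bar v_j|>t\sigma)\le C\exp\big(-c\min\{t^2,t/\sqrt\Delta\}\big).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:heavy}. We now come to the main result.

\begin{theorem}\label{thm:interchange}
Let $1\le k\le L\le n$ and $\lambda\in(0,1)$ depend on $n$, with $\lambda$ bounded away from zero. As $n\to\iy$, the following are equivalent.
\begin{enumerate}
\item[a)] $k=o(n)$ and $\min\{k,L-k\}=o(n(1-\lambda))$.
\item[b)] $\|u-\bar u\|_\iy\to0$ in probability.
\item[c)] There are nonrandom sequences $a^n$ such that $\|u-a^n\|_\iy\to0$ in probability.
\item[d)] $\sup_{i,j}|\PP(Q_1\ge i,Q_2\ge j)-\PP(Q_1\ge i)\PP(Q_2\ge j)|\to0$.
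\end{enumerate}
\end{theorem}

Condition (a) is the same as $\Delta\to0$, because
\[
\Delta=\frac kn+\frac{\lambda}{n(1-\lambda)}\cdot\frac{k(L-k)}L,\qquad
\tfrac12\min\{k,L-k\}\le\frac{k(L-k)}L\le\min\{k,L-k\}.
\]
For fixed $L$, $k$ and $\lambda$ it holds automatically, and (b) gives \cite[Theorem 2.4]{F}. At a fixed load it reduces to $k=o(n)$, whatever $L$ is. For codes with $k/L$ bounded away from one it reduces to $k=o(n(1-\lambda))$. For codes with a fixed positive number of parity pieces it asks only that $k=o(n)$ and $n(1-\lambda)\to\iy$. Theorem \ref{thm:interchange} is proved in Section \ref{sec:interchange}.

\section{Proof of Lemma \ref{lem:g}}\label{sec:lemma}
We begin with a comparison that will be used twice.

\begin{lemma}\label{lem:lazy}
Let $T$ be convex and nondecreasing on $[0,1]$, with $0\le T(x)\le\lambda x$. Let $\alpha\in[0,1]$. If $z_j\in[0,1]$ and $z_{j+1}\le(1-\alpha)T(z_j)+\alpha z_j$ for $j\ge j_0$, then
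\[
(1-\alpha)\sum_{j\ge j_0}z_j\le\sum_{i\ge0}T^i(z_{j_0}),
\]
where $T^i$ is the $i$-th iterate of $T$.
\end{lemma}
\begin{proof}
The function $W=\sum_{i\ge0}T^i$ is convex and nondecreasing, and $W(T(x))=W(x)-x$. Hence $W(z_{j+1})\le W(z_j)-(1-\alpha)z_j$. Now sum over $j$.
\end{proof}

Consider (i) of Lemma \ref{lem:g}. Marking one more server increases $(N-L+k)_+$ by one exactly when that server is sampled and at least $L-k$ other sampled servers are marked. So the slope of $g_n$ on $[i/n,(i+1)/n]$ is $d$ times a probability that is nondecreasing in $i$. Similarly,
\begin{equation}\label{eq:gprime}
g'(x)=d\,\PP(\Bin(L-1,x)\ge L-k).
\end{equation}
Marking the $n$ servers independently with probability $x$ gives the identity in (i).

The first inequality in (ii) now follows from Jensen's inequality. The second is \cite[Lemma 5]{LRS}. To see it, note that for $N=\Bin(L,x)$ we have $xg'(x)=k^{-1}\E[N1_{\{N>L-k\}}]\ge dg(x)$, so $g(x)/x^d$ is nondecreasing. The third holds because $x^{d-1}\le x^\kappa\le1-\kappa(1-x)$.

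For (iii), induction gives $\hat u_j\le\bar u_j\le\lambda^{1+d+\dots+d^{j-1}}\le e^{-\ell_j}$, as in \cite[Theorem 2.2]{F}. The Lipschitz bound gives
\begin{equation}\label{eq:lin}
1-\hat u_{j+1}\le\eps+d(1-\hat u_j),
\end{equation}
and so $\hat u_j\ge1-\ell_j$. It also gives $x-\lambda g(x)\le x-\lambda(1-d(1-x))_+\le\eps\vee\kappa\le\beta$.

To compare $\bar u$ with $\hat u$, let $nx$ be an integer with $0<x<1$, and write $b_N$ for the mass function of $\Bin(N,x)$. The identity
\[
(N+1-i)b_{N+1}(i)+(i+1)b_{N+1}(i+1)=(N+1)b_N(i)
\]
shows that $(N+1)\max b_N$ is nondecreasing in $N$. Since $nx$ is a mode of $b_n$, we get $b_n(nx)\ge(1-L/n)\max b_{n-L}$. The hypergeometric mass function in the definition of $g_n$ is $b_L(i)b_{n-L}(nx-i)/b_n(nx)$. Hence $b_L$ is at least $1-L/n$ times this mass function. Integrating the nonnegative function $i/L-(i-L+k)_+/k$ against both, we obtain
\[
g(x)\le(1-L/n)g_n(x)+(L/n)x.
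\]
This extends to all $x\in[0,1]$, since $g$ is convex and the right side is piecewise linear. Lemma \ref{lem:lazy} with $T=\lambda g_n$ gives $(1-L/n)\bar v_1\le\hat v_1$. As $\bar v_1\le1/\eps$, this completes (iii).

For (iv), let $(G,a)$ be either $(g,\bar u)$ or $(g_n,\hat u)$. Put $\pi_j=a_j-a_{j+1}$ and $r_j=\eps+\lambda\kappa(1-a_j)$. By (ii), $\pi_j\ge r_ja_j$. Each $a_j$ is convex and nondecreasing in $\lambda$. Its right derivative $\chi_j$ satisfies $\chi_1=1$ and $\chi_{j+1}=G(a_j)+\lambda G'(a_j)\chi_j$, where $G'$ is the right derivative of $G$. Convexity gives $\lambda G'(a_j)\pi_{j-1}\le\pi_j$. By induction $\chi_{j+1}\le\pi_j\sum_{i=0}^j1/r_i$, and therefore
\[
\sum_{l>j}\chi_l\le\sum_{i\ge0}\frac{a_{i\vee j}}{r_i}\le\sqrt{a_j}\sum_{i\ge0}\frac{\sqrt{a_i}}{r_i}.
\]
As long as $a_i>1/2$ we have $r_{i+1}=r_i+\lambda\kappa\pi_i\ge(1+\lambda\kappa/2)r_i$. Since $a_i\le\lambda^i$, the corresponding terms of the last sum are at most $\eps^{-1}e^{-c\beta i}$. Once $a_i\le1/2$ we have $r_i\ge\beta/2$ and $a_{i+1}\le(1-\beta/2)a_i$, so the remaining terms add up to at most $C/\beta^2$. Thus $\sum_{l>j}\chi_l\le C\sqrt{a_j}/(\eps\beta)$. The right side is nondecreasing in the load, and integration gives (iv). \qed

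\section{Proof of Proposition \ref{prop:laplace}}\label{sec:laplace}
Let $\cla$ be the generator of the queue length process. Its jump rates are bounded, so $\E\cla F=0$ for every integrable $F$.

Services decrease $v_j$ by $1/n$ at rate $nu_j$. A request increases $v_j$ by $\xi/n$, where $0\le\xi\le k$ and $\xi$ has conditional mean $kg_n(u_{j-1})$. By convexity, $e^{s\xi/n}-1\le(\xi/k)(e^{sk/n}-1)$. Hence
\begin{equation}\label{eq:gen}
\cla e^{sv_j}\le ne^{sv_j}\Big[\lambda\,\frac{e^{sk/n}-1}{k}\,g_n(u_{j-1})-(1-e^{-s/n})u_j\Big].
\end{equation}
The ratio $(e^{sk/n}-1)/(k(1-e^{-s/n}))$ is at most $e^{2sk/n}$ if $s>0$, and at least $e^{2sk/n}$ if $s<0$.

Assume for now that $\E e^{sv_1}<\iy$. Let $\E_j$ denote expectation under the law with density proportional to $e^{sv_j}$. Taking expectations in \eqref{eq:gen} gives
\begin{equation}\label{eq:tilt}
\E_ju_j\le\lambda_s\E_jg_n(u_{j-1})\quad(s>0),\qquad \E_ju_j\ge\lambda_s\E_jg_n(u_{j-1})\quad(s<0).
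\end{equation}
Define $x_j=s^{-1}\log(\E e^{sv_j}/\E e^{sv_{j+1}})$. Then $\E e^{sv_j}=\exp(s\sum_{i\ge j}x_i)$. Since $v_j-v_{j+1}=u_j$, the number $x_j$ lies in $[0,1]$ and has two representations:
\begin{equation}\label{eq:two}
e^{-sx_j}=\E_je^{-su_j},\qquad e^{sx_j}=\E_{j+1}e^{su_j}.
\end{equation}

Let $s>0$. The first representation and Jensen's inequality give $x_j\le\E_ju_j$. So $x_1\le\lambda_s$, and by the second representation,
\[
x_{j+1}\le\lambda_s\E_{j+1}g(u_j)\le\lambda_sG_s(x_j).
\]
Thus $x_j\le z_j$, which is (i).

To justify the assumption, reject all requests that arrive when more than $N$ tasks are present. This gives a finite chain that still satisfies \eqref{eq:gen} for $s>0$. Since $z_i\le\lambda_s^i$, its invariant law satisfies $\E e^{sv_1}\le\exp(s/(1-\lambda_s))$ whenever $s>0$ and $\lambda_s<1$. These laws are therefore tight as $N\to\iy$. Every limit point is invariant for the original chain, and satisfies the same bound by Fatou's lemma. The invariant law is unique because the empty state can be reached from every state.

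Now let $s<0$. Jensen's inequality in \eqref{eq:two} gives $\E_ju_j\le x_j\le\E_{j+1}u_j$. By \eqref{eq:tilt} and the convexity of $g_n$, we get $x_1\ge\lambda_s$ and $x_{j+1}\ge\lambda_sg_n(x_j)$. So $x_j\ge\hat u_j(\lambda_s)$, which proves the first bound in (ii). By Lemma \ref{lem:assoc} below, $\E e^{su_j}\,\E e^{sv_{j+1}}\le\E e^{sv_j}$. This says that $\E e^{su_j}\le e^{sx_j}$, and proves the second bound. \qed

\begin{lemma}\label{lem:assoc}
The law of $u$ is associated. That is, any two square integrable, coordinatewise nondecreasing functions of $u$ have nonnegative covariance.
\end{lemma}
\begin{proof}
List the queue lengths in increasing order. The coordinatewise order on such lists agrees with the coordinatewise order on $u$. Drive the list by independent Poisson processes of requests and potential services. A request carries a uniform $L$-set of ranks and adds one to the entries at the $k$ lowest of them. A potential service carries one rank and subtracts one from that entry if it is positive. After each event the list is sorted again.

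Each of these maps preserves the order. A request increases the list, and a potential service decreases it or leaves it unchanged. Hence the state at time $t$ is nondecreasing when request points are added and nonincreasing when service points are added.

The Harris--FKG inequality for Poisson processes \cite[Theorem 20.4]{LP} states that two square integrable functionals that are increasing in the points of one set, and decreasing in the points of its complement, have nonnegative covariance. Apply it to bounded functions of the process started empty, and let $t\to\iy$. Truncation then gives the general case.
\end{proof}

We also record two moment relations. Put $m_j=\E u_j$, $V_j=\Var u_j$ and $\Gamma_j=\Cov(u_j,v_j)$, with $\Gamma_0=0$. Association gives $\Gamma_j\ge V_j$.

\begin{lemma}\label{lem:moments}
For $j\ge0$,
\begin{align}
m_{j+1}&=\lambda\E g_n(u_j), & \hat u_j&\le m_j\le\lambda^j,\label{eq:mean}\\
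\Gamma_{j+1}&\le d(\Gamma_j-V_j)+\frac knm_{j+1}, & \Gamma_j&\le\frac{k}{n\eps}\,\ell_j.\label{eq:cov}
\end{align}
\end{lemma}
\begin{proof}
The identity is $\E\cla v_{j+1}=0$. The bounds on $m_j$ follow from $g_n(m_j)\le\E g_n(u_j)\le m_j$. Next, $\E\cla v_{j+1}^2=0$ and $\xi^2\le k\xi$ give
\[
\Gamma_{j+1}\le\lambda\Cov(g_n(u_j),v_{j+1})+\frac{k+1}{2n}m_{j+1}.
\]
The function $dx-\lambda g_n(x)$ is nondecreasing. By association, the first term on the right is therefore at most $d\Cov(u_j,v_{j+1})=d(\Gamma_j-V_j)$. The last bound follows by induction.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}
In this section constants depend on $\underline\lambda$ and $\overline\lambda$. Put $\delta_j=u_j-\hat u_j$. For $t>0$, Proposition \ref{prop:laplace}(ii) gives $\E(\hat u_j(\lambda_{-t})-u_j)_+\le1/t$. Since $\lambda-\lambda_{-t}\le2tk/n$, Lemma \ref{lem:g}(iv) yields
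\[
\E(\delta_j)_-\le\inf_{t>0}\Big(\frac1t+C\,\overline\lambda^{\,j/2}\,\frac{tk}n\Big)\le C\,\overline\lambda^{\,j/4}\sqrt{k/n}.
\]
By convexity, $g_n(y)-g_n(x)\le(y-x)_+/(1-x)$ for $x<1$. Put $\gamma_j=\overline\lambda/(1-\overline\lambda^{\,j})$. Then \eqref{eq:mean} gives, for $j\ge1$,
\[
\E(\delta_{j+1})_+=\E\delta_{j+1}+\E(\delta_{j+1})_-\le\gamma_j\E(\delta_j)_++\E(\delta_{j+1})_-.
\]
In the same way, the identity in Lemma \ref{lem:g}(i) gives
\[
\bar u_{j+1}-\hat u_{j+1}\le\gamma_j\Big(\bar u_j-\hat u_j+\overline\lambda^{\,j/2}n^{-1/2}\Big).
\]
We have $\E\delta_1=0$ and $\bar u_1=\hat u_1$. Also, a product of $i$ consecutive $\gamma_j$ is at most $C\overline\lambda^{\,i}$. Summing the two recursions gives $\E\|u-\hat u\|_1\le C\sqrt{k/n}$ and $\|\hat u-\bar u\|_1\le C/\sqrt n$. This proves the upper bound.

For the lower bound, run the process in stationarity and consider the martingale
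\[
M(t)=v_1(t)-v_1(0)-\int_0^t(\lambda-u_1(r))\,dr.
\]
Since $\bar u_1=\lambda$, we have $\E|M(1)|\le3\E\|u-\bar u\|_1$. The jumps of $M$ are $k/n$, at rate $n\lambda/k$, and $-1/n$, at rate $nu_1\le n$. So $\E M(1)^2=\lambda(k+1)/n$, and the Burkholder--Davis--Gundy inequality gives $\E M(1)^4\le C(k/n)^2$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}.
\end{equation}
Hence $\E|M(1)|\ge c\sqrt{k/n}$. \qed

\section{Proof of Theorem \ref{thm:heavy}}\label{sec:heavy}
In this section $d\le D$, and constants depend only on $D$. The first step is to show that replacing $g$ by $G_s$ moves the fixed point by $O(1/s)$, however close the load is to one.

\begin{lemma}\label{lem:G}
There is $K=K(D)$ with the following property. Let $\lambda\in(0,1)$ be arbitrary, let $s>0$ with $s\ge K\kappa$, and put $z_1=\lambda$, $z_{j+1}=\lambda G_s(z_j)$. Then $z_j\ge\bar u_j$ and $\sum_{j\ge1}(z_j-\bar u_j)\le C/s$.
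\end{lemma}
\begin{proof}
The first claim holds because $G_s\ge g$. If $\kappa=0$, then $g(x)=G_s(x)=x$ and there is nothing more to prove. So let $k<L$. By \eqref{eq:gprime}, $g''=d\phi$, where $\phi$ is the $\mathrm{Beta}(L-k,k)$ density, which has mean $\kappa$. Markov's inequality in \eqref{eq:gprime} gives
\begin{equation}\label{eq:markov}
d(1-d(1-x))\le g'(x)\le dx/\kappa.
\end{equation}
If $\kappa\le1/16$, it follows that $g(\kappa)\le3\kappa/4$. Since $x-g(x)$ is concave, in this case
\begin{equation}\label{eq:gap}
x-g(x)\ge(x\wedge\kappa)/8,\qquad 0\le x\le1/2.
\end{equation}
Define
\[
x_*=\begin{cases}4\kappa\vee10\sqrt{\kappa/s},&\kappa\le1/16,\\ 1-1/(8d),&\kappa>1/16.\end{cases}
\]
We take $K\ge1600$, so that $x_*\le1/4$ in the first case.

\emph{Step 1: $G_s=g$ on $[x_*,1]$.} Fix $x\ge x_*$, and let $R(y)=g(y)-g(x)-g'(x)(y-x)$. We claim that
\begin{equation}\label{eq:breg}
R(y)\le\tfrac s8\,g'(x)(y-x)^2,\qquad y\in[0,1].
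\end{equation}

Suppose $\kappa\le1/16$. Then $\phi$ is nonincreasing on $[\kappa,1]$. Markov's inequality for $\phi$ gives $\phi(z)\le4\kappa/z^2$ for $z\ge2\kappa$, and also $g'(x)\ge3d/4$. Hence $R(y)\le8d\kappa(y-x)^2/x^2$ for $y\ge x/2$. The same bound holds for $y<x/2$, because then $R(y)=d\int_y^x(z-y)\phi(z)\,dz\le d\kappa$. Since $\kappa/x^2\le s/100$, we obtain \eqref{eq:breg}.

Suppose $\kappa>1/16$. For $z\ge1-1/(4d)$,
\[
\phi(z)\le\frac{L^k(1-z)^{k-1}}{(k-1)!}\le dk\,e^k4^{1-k}\le C.
\]
So $R(y)\le C(y-x)^2$ for $y\ge1-1/(4d)$. For smaller $y$ we have $R(y)\le d(x-y)\le8d^2(x-y)^2$. Also $g'(x)\ge7d/8$ by \eqref{eq:markov}, and $s\ge K/16$. So \eqref{eq:breg} holds if $K$ is large.

Since $e^t-1-t\ge t^2/8$ for $t\ge-2$, \eqref{eq:breg} implies
\begin{equation}\label{eq:major}
g(y)\le g(x)+g'(x)\,\frac{e^{s(y-x)}-1}{s}
\end{equation}
for $y\ge x-2/s$. For $0\le y<x-2/s$, \eqref{eq:breg} gives $g(y)\le g(x-2/s)\le g(x)-g'(x)/s$. So \eqref{eq:major} holds on all of $[0,1]$. Taking expectations gives $G_s(x)=g(x)$.

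Let $j_0\ge1$ be the first index with $\bar u_{j_0}<x_*$. By Step 1, $z_j=\bar u_j$ for $j\le j_0$, and $z_j<x_*$ for $j\ge j_0$. Put $c_1=1/(128D)$ and $\alpha=2D/(c_1\kappa s)$. We take $K$ so large that $\alpha\le1/2$ whenever $\kappa>1/16$.

\emph{Step 2: the case $\alpha\le1/2$.} If $\kappa\le1/16$, then now $x_*=4\kappa$. So, by \eqref{eq:gap} or Lemma \ref{lem:g}(ii), we have in both cases
\[
x_*\le16\kappa,\qquad x-g(x)\ge c_1x\quad\text{on }[0,x_*].
\]
Let $U$ be admissible in \eqref{eq:G}. For $z>x$, Markov's inequality and the monotonicity of $\sinh(t)/t$ give
\[
\PP(U>z)\le\frac{e^{sx}-1}{e^{sz}-1}\le\frac xz\,e^{-s(z-x)/2}.
\]
Using \eqref{eq:markov}, we get for $x\le x_*$ that
\[
\E g(U)\le g(x)+\int_x^1g'(z)\PP(U>z)\,dz\le g(x)+\frac{2dx}{\kappa s}\le(1-\alpha)g(x)+\alpha x.
\]
Lemma \ref{lem:lazy} with $T=\lambda g$ yields
\[
\sum_{j\ge j_0}(z_j-\bar u_j)\le2\alpha\bar v_{j_0}\le2\alpha x_*/c_1\le C/s.
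\]

\emph{Step 3: the case $\alpha>1/2$.} Now $\kappa\le1/16$ and $\kappa s\le C$, so $x_*^2\le C\kappa/s$. Put $\theta=\kappa/(16x_*)\le 1$ and $q(t)=(e^{st}-1-st)/s\ge0$. For $x\le x_*$ and $y\in[0,1]$,
\[
q(y-x)+y-g(y)\ge\theta y.
\]
For $y\le2x_*$ this follows from \eqref{eq:gap}. For $y>2x_*$ it follows from $q(y-x)\ge sy^2/8\ge sx_*y/4$ and $sx_*^2\ge100\kappa$.

An admissible $U$ satisfies $\E q(U-x)\le x-\E U$. Hence $x-\E g(U)\ge\theta\E U\ge\theta\E g(U)$, and so $G_s(x)\le x/(1+\theta)$. Therefore $\sum_{j\ge j_0}z_j\le2x_*/\theta=32x_*^2/\kappa\le C/s$.
\end{proof}

\subsection{Exponential moments}
Take $\Delta_0\le\min\{1/64,K^{-2}\}$, and let $1\le|s|\sigma\le1/(8\sqrt\Delta)$. Then
\[
|s|\ge\beta/\sqrt\Delta\ge K\kappa,\qquad |s|k/n\le\eps/8,\qquad |\lambda_s-\lambda|\le4|s|k/n\le\eps/2.
\]
For $s>0$, apply Proposition \ref{prop:laplace}(i) and Lemma \ref{lem:G} at load $\lambda_s$. For $s<0$, apply Proposition \ref{prop:laplace}(ii) and the last bound in Lemma \ref{lem:g}(iii). In both cases,
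\[
\log\E e^{sv_j}\le s\bar v_j(\lambda_s)+C.
\]
At any load up to $\lambda+\eps/2$, the quantities $\eps$, $\beta$ and $\ell_j$ are at least half their values at $\lambda$. So Lemma \ref{lem:g}(iii) and (iv) give
\[
\log\E e^{s(v_j-\bar v_j)}\le C+Cs^2\sigma^2e^{-\ell_{j-1}/4}.
\]
Chernoff's bound now gives \eqref{eq:tail}. The choice $|s|\sigma=e^{\ell_{j-1}/8}\wedge(8\sqrt\Delta)^{-1}$ gives
\begin{equation}\label{eq:L4}
\|v_j-\bar v_j\|_{L^4}\le C\sigma\big(e^{-\ell_{j-1}/8}+\sqrt\Delta\big).
\end{equation}

\subsection{The upper bound}
Both $m_j$ and $\bar u_j$ are at least $\hat u_j$, and $\bar v_1-\hat v_1\le D\sigma\sqrt\Delta$. Hence, by \eqref{eq:L4},
\begin{equation}\label{eq:bias}
\|m-\bar u\|_1\le(\E v_1-\hat v_1)+(\bar v_1-\hat v_1)\le C\sigma.
\end{equation}

To bound the fluctuations we split the levels into blocks. Let $J$ be the first index with $\ell_J\ge1$. Put $H=\lceil1/\beta\rceil$ and $i_l=J+1+lH$ for $l\ge0$. Then $J\le2/\eps$ and $\ell_J\le1+d$. Since $\eps d^J=\eps+(d-1)\ell_J$ and $\kappa\le d-1\le D\beta$, we have $\beta\le\eps d^J\le C\beta$ and $d^H\le C$. It follows that $\ell_{i_1}\le C$, and that $\ell_{J+i}\ge i\beta$ for $i\ge0$. By Lemma \ref{lem:g}(iii) and \eqref{eq:L4},
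\begin{equation}\label{eq:blocks}
\bar v_{i_l}\le\frac C\beta e^{-l},\qquad \E v_{i_l}\le\frac C\beta\big(e^{-l/8}+\Delta\big),\qquad \Var v_{i_l}\le C\sigma^2\big(e^{-l/4}+\Delta\big).
\end{equation}

First consider the levels $j<i_1$. Multiply the recursion in \eqref{eq:cov} by $d^{-j-1}$ and sum. Since $i_1\le C/\eps$, this gives
\[
\sum_{j<i_1}d^{-j}V_j\le\frac kn\sum_{j=1}^{i_1}d^{-j}\le\frac kn\min\{i_1,1/\kappa\}\le\frac{Ck}{n\beta}.
\]
Also $\sum_{j<i_1}d^j=\ell_{i_1}/\eps\le C/\eps$. The Cauchy--Schwarz inequality gives $\sum_{j<i_1}\sqrt{V_j}\le C\sigma$.

Next, $\Var v_j-\Var v_{j+1}=2\Gamma_j-V_j\ge\Gamma_j$, so $\sum_{j\ge i}\Gamma_j\le\Var v_i$. In particular there is $i\in[i_l,i_{l+1})$ with $\Gamma_i\le\beta\Var v_{i_l}$. Summing the recursion in \eqref{eq:cov} over $j\ge i$ and dividing by $d$, we get
\[
\sum_{j\ge i_{l+1}}V_j\le\Gamma_i+\kappa\sum_{j\ge i}\Gamma_j+\frac kn\E v_i\le2\beta\Var v_{i_l}+\frac kn\E v_{i_l}.
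\]
Now use \eqref{eq:blocks}, the inequality $k/(n\beta^2)\le\sigma^2$, and Cauchy--Schwarz. They give
\[
\sum_{i_{l+1}\le j<i_{l+2}}\sqrt{V_j}\le C\sigma\big(e^{-l/16}+\sqrt\Delta\big).
\]

Let $l_0=\lceil\log(1/\Delta)\rceil$. Summing over the blocks below $i_{l_0}$ and using \eqref{eq:bias}, we obtain $\sum_{j<i_{l_0}}\E|u_j-\bar u_j|\le C\sigma$. The remaining levels contribute at most
\[
\E v_{i_{l_0}}+\bar v_{i_{l_0}}\le2\bar v_{i_{l_0}}+C\sigma\le C\sigma.
\]
Thus $\E\|u-\bar u\|_1\le C\sigma$.

\subsection{The lower bound}
We raise the arrival rate slightly for a suitable time, and show that this moves $v_1$ by $c\sigma$ at the cost of a bounded change of measure. Put
\[
\pi_j=\hat u_j-\hat u_{j+1},\qquad b_j=(\hat u_j-\lambda/2)_+,\qquad \tau=\sum_j\frac{b_j}{\pi_j},\qquad \eta=\sqrt{\frac{\lambda k}{n\tau}}.
\]
Here and below, sums over $j$ run over the finitely many $j\ge1$ with $b_j>0$. For these, $\pi_j>0$.

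By \eqref{eq:lin}, $\pi_j\le\eps+(d-1)\ell_j=\eps d^j$. We have $b_1\ge1/4$. For $j\le1/(12D\beta)$ we have $d^j\le2$ and $\ell_j\le1/4$, so again $b_j\ge1/4$. Hence
\begin{equation}\label{eq:tau}
\tau\ge c/(\eps\beta).
\end{equation}

Start from the invariant law and run the system on $[0,\tau]$ with $\lambda+\eta$ in place of $\lambda$. Let $\E'$ denote the corresponding expectation. The density of this process with respect to the stationary one has second moment $\exp(n\tau\eta^2/(k\lambda))=e$. Put
\[
e_j(t)=\E'u_j(t)-\hat u_j,\qquad f_j(t)=\E'v_j(t)-\hat v_j,\qquad F=\sup_{t\le\tau}f_1(t).
\]
By Cauchy--Schwarz, $F\le\sqrt e\,\|v_1-\hat v_1\|_{L^2}$.

Adding requests increases the state, as in the proof of Lemma \ref{lem:assoc}. So $e_j(t)\ge m_j-\hat u_j\ge0$, and $0\le f_j\le F$. Jensen's inequality and the convexity of $g_n$ give, when $b_j>0$,
\[
\dot f_j\ge(\lambda+\eta)g_n(\hat u_{j-1}+e_{j-1})-\hat u_j-e_j\ge\frac{\pi_j}{\pi_{j-1}}e_{j-1}-e_j+\frac\eta2.
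\]
Multiply by $b_j/\pi_j$ and sum by parts. Since $e_0=0$ and $b_j-b_{j+1}\le\pi_j$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_j\frac{b_j}{\pi_j}f_j\ge-\sum_j\frac{b_j-b_{j+1}}{\pi_j}e_j+\frac{\eta\tau}2\ge-F+\frac{\eta\tau}2.
\]
Integrating over $[0,\tau]$ gives $\tau F\ge\tau(\eta\tau/2-F)$. So $F\ge\eta\tau/4\ge c\sigma$, by \eqref{eq:tau}. It follows that
\[
\|v_1-\bar v_1\|_{L^2}\ge c\sigma-D\sigma\sqrt\Delta\ge c\sigma/2
\]
if $\Delta_0$ is small enough. By \eqref{eq:L4} and \eqref{eq:holder}, $\E|v_1-\bar v_1|\ge c\sigma$. \qed

\section{Proof of Theorem \ref{thm:interchange}}\label{sec:interchange}
The first lemma of this section treats the one regime that Theorems \ref{thm:fixed} and \ref{thm:heavy} leave open.

\begin{lemma}\label{lem:larged}
If $d\to\iy$, $\lambda\to1$ and $\Delta\to0$, then $\|u-\bar u\|_\iy\to0$ in probability.
\end{lemma}
\begin{proof}
We may assume $d\ge2$, so that $\zeta=k/(n\eps)\le2\Delta\to0$. Put
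\[
y_j=1-u_j,\qquad \mu_j=\E y_j,\qquad h(y)=1-g_n(1-y).
\]
Then $h$ is concave and nondecreasing, and $h(y)\ge1-e^{-dy}$. Moreover,
\[
\mu_j\le\ell_j,\qquad \mu_{j+1}=\eps+\lambda\E h(y_j),\qquad \ell_{j+1}=\eps+d\ell_j.
\]
Since $\ell_1\to0$ and $d\to\iy$, we can pass to a subsequence along which there are indices $J=J(n)\ge1$ with
\[
\ell_J\to0,\qquad \ell_{J+1}\to z\in(0,\iy].
\]
Then $u_j$ and $\bar u_j$ tend to $1$, uniformly over $j\le J$.

\emph{Step 1: an inequality between neighboring levels.} Let $w_j=y_1+\dots+y_j$. Services increase $w_j$ by $1/n$ at a rate of at most $ny_{j+1}$. A request decreases $w_j$ by at most $k/n$, and by $kh(y_j)/n$ on average. For $b\in[0,1]$, the test function $\frac12(w_j-b)_+^2$ therefore gives
\[
\lambda\E[(w_j-b)_+h(y_j)]\le\E[(w_j-b)_+y_{j+1}]+k/n.
\]
The left side is at least $\lambda h(b)\E(y_j-b)_+$. By association and \eqref{eq:cov},
\[
\Cov((w_j-b)_+,y_{j+1})\le\Cov(w_j,y_{j+1})\le\sum_{i\le j}\Gamma_i\le2\zeta\ell_j.
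\]
Also $\E(w_j-b)_+\le\E(y_j-b)_++2\ell_j/d$, and $k/n\le\zeta\ell_j$. Combining these bounds,
\begin{equation}\label{eq:collapse}
\big(\lambda h(b)-\mu_{j+1}\big)\,\E(y_j-b)_+\le(3\zeta+2/d)\,\ell_j.
\end{equation}

\emph{Step 2: $\mu_J/\ell_J\to1$.} Let $\rho_j=1-\mu_j/\ell_j\in[0,1]$, so that $\rho_1=0$. For $0<a\le1$ we have $h(y)\ge(1-a)d\,(y\wedge(a/d))$. Substituting this in the recursion for $\mu_j$ gives
\begin{equation}\label{eq:rho}
\rho_{j+1}\le\rho_j+\eps+a+\ell_j^{-1}\E(y_j-a/d)_+.
\end{equation}
By Proposition \ref{prop:laplace}(ii), and by Lemma \ref{lem:g}(iii) at load $\lambda_{-t}$,
\[
\E e^{t(y_j-\ell_j)}\le e^{2t^2\zeta\ell_j},\qquad t>0.
\]
Hence $\E(y_j-\ell_j)_+^4\le C\ell_j^2$ for large $n$. If $a\ge2d\ell_j$, the last term of \eqref{eq:rho} is thus at most $Cd^3\ell_j/a^3\le C\ell_{j+3}/a^3$.

For $j\le J-3$ choose $a=\ell_{j+3}^{1/4}$. These levels add at most $J\eps+C\ell_J^{1/4}$ to $\rho_J$. This tends to zero, since $J\eps\le\ell_J$.

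For the remaining levels $j\in\{J-2,J-1\}$ with $j\ge1$, fix $a$ and apply \eqref{eq:collapse} with $b=a/d$. We have $h(b)\ge1-e^{-a}$ and $\mu_{j+1}\le\ell_J\to0$. So the last term of \eqref{eq:rho} tends to zero. Hence $\limsup\rho_J\le2a$, and $a$ is arbitrary.

\emph{Step 3: the levels above $J$.} Fix $a\in(0,1)$ and apply \eqref{eq:collapse} with $j=J$ and $b=(1-a)\ell_J$. By Step 2, $\E(y_J-b)_+\ge(a-o(1))\ell_J$. Therefore
\[
\mu_{J+1}\ge\lambda h(b)-o(1)\ge(1-a)h(\ell_J)-o(1).
\]
Jensen's inequality gives $\mu_{J+1}\le\eps+h(\ell_J)$. We conclude that $m_{J+1}=g_n(1-\ell_J)+o(1)$.

If $z=\iy$, then $m_{J+1}\le e^{-d\ell_J}+o(1)\to0$ and $\bar u_{J+1}\le e^{-\ell_{J+1}}\to0$. The lemma follows in this case.

Suppose $z<\iy$. Then $V_{J+1}\le\Gamma_{J+1}\le\zeta\ell_{J+1}\to0$. By Lemma \ref{lem:g}(iii), $|\bar u_J-(1-\ell_J)|\le\ell_J^2$. So Lemma \ref{lem:g}(i) gives
\[
|g(\bar u_J)-g_n(1-\ell_J)|\le d\ell_J^2+d\sqrt{\ell_J/n}\to0,
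\]
because $d\ell_J$ is bounded and $n\ell_J\ge n\eps\to\iy$. Thus $u_{J+1}-\bar u_{J+1}\to0$ in probability. Finally, $\limsup\bar u_{J+1}\le e^{-z}<1$. Hence $m_{J+2}\le\E u_{J+1}^d\to0$ and $\bar u_{J+2}\to0$, which takes care of all higher levels.
\end{proof}

For the converse we need to know that the queue lengths typically lie within distance $O(1/\beta)$ of their average, whatever the parameters.

\begin{lemma}\label{lem:spread}
Let $S^2=n^{-1}\sum_a(Q_a-v_1)^2$. Then $\E S^2\le C/\beta^2$ for all $n,L,k,\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:mean}, $\E S^2\le\E Q_1^2\le2/\eps^2$. Since $\beta=\eps+\lambda\kappa$, it suffices to show that $\E S^2\le C/(\lambda\kappa)^2$ when $\kappa>0$.

Write $\langle\cdot\rangle$ for the average over servers, and put $z_a=Q_a-v_1$. Let $kp_a/n$ be the probability, given $Q$, that a request sends a task to server $a$. Then $\langle p\rangle=1$ and $\langle p1_{\{Q\ge j\}}\rangle=g_n(u_j)$. For nondecreasing $\psi$, Lemma \ref{lem:g}(ii) gives
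\begin{equation}\label{eq:gini}
\begin{aligned}
\langle(1-p)\psi(z)\rangle&=\sum_{j\ge1}\big(u_j-g_n(u_j)\big)\big(\psi(j-v_1)-\psi(j-1-v_1)\big)\\
&\ge\frac{\kappa}{2n^2}\sum_{a,b}|\psi(z_a)-\psi(z_b)|.
\end{aligned}
\end{equation}
Take $\psi(z)=z|z|$, and denote the left side by $\Theta$. Since $|\psi(z)-\psi(z')|\ge(z-z')^2/2$, we have $\Theta\ge\kappa S^2/2$. Applying \eqref{eq:gini} also to $z_+^2$, and using $z^2=2z_+^2-\psi(z)$, we get
\[
\langle pz^2\rangle\le S^2+\Theta\le3\Theta/\kappa.
\]

Now consider $\Psi=\frac13\langle|z|^3\rangle$. For $|t|\le1$,
\[
\tfrac13|z+t|^3\le\tfrac13|z|^3+\psi(z)t+(|z|+1)t^2.
\]
Requests give $z_a$ the drift $\lambda(p_a-1)$, and services give it the drift $u_1-1_{\{Q_a>0\}}$. The squared jumps of $z_a$ accumulate at a mean rate of at most $p_a+3$. By Chebyshev's sum inequality, $\langle\psi(z)(u_1-1_{\{Q>0\}})\rangle\le0$. Hence, by Cauchy--Schwarz,
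\[
\cla\Psi\le-\lambda\Theta+\langle(p+3)(|z|+1)\rangle\le-\lambda\Theta+C\big(1+\sqrt{\Theta/\kappa}\big).
\]
Taking expectations gives $\E\Theta\le C/(\lambda^2\kappa)$, and so $\E S^2\le C/(\lambda\kappa)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interchange}]
Recall that (a) is equivalent to $\Delta\to0$.

\emph{(a) implies (b).} By passing to subsequences, we may assume that one of three cases holds.

If $\lambda$ is bounded away from one, use Theorem \ref{thm:fixed} and $k/n\le\Delta$. If $\lambda\to1$ and $d\to\iy$, use Lemma \ref{lem:larged}.

If $\lambda\to1$ and $d$ is bounded, Theorem \ref{thm:heavy} gives $\beta\E\|u-\bar u\|_1\le C\sqrt\Delta\to0$. The sequence $u$ is nonincreasing, and the steps of $\bar u$ are at most $\beta$. So if $|u_j-\bar u_j|=t$, then on one side of $j$ the error at distance $i$ is at least $t-i\beta$. Since $u_0=\bar u_0$, it follows that
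\[
\|u-\bar u\|_1\ge\sum_{i\ge0}(t-i\beta)_+\ge t^2/(2\beta).
\]
Thus $\|u-\bar u\|_\iy^2\le2\beta\|u-\bar u\|_1$, and (b) follows.

\emph{(b) implies (c).} Take $a^n=\bar u$.

\emph{(c) implies (a).} Consider two laws with means $\mu,\mu'$, standard deviations $S,S'$ and Kolmogorov distance $\delta<1$. Their quantile functions satisfy $q(p-\delta)\le q'(p)$ for $\delta<p<1$. Integrating and using Cauchy--Schwarz gives $(1-\delta)\mu-\sqrt\delta S\le(1-\delta)\mu'+\sqrt\delta S'$. By symmetry,
\[
|\mu-\mu'|\le\frac{\sqrt\delta}{1-\delta}(S+S').
\]
Apply this to the occupancy measures of the stationary process at times $0$ and $\tau=k/(n\eps^2)$. By (c) their Kolmogorov distance tends to zero in probability, and by Lemma \ref{lem:spread} the variables $\beta S$ are tight. Hence
\begin{equation}\label{eq:small}
\beta\,|v_1(\tau)-v_1(0)|\to0\quad\text{in probability.}
\end{equation}

On the other hand, let $\Pi_1$ and $\Pi_2$ be the numbers of requests and of potential services in $[0,\tau]$. They are independent Poisson variables with means $\lambda/\eps^2$ and $k/\eps^2$, and
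\[
v_1(\tau)-v_1(0)\ge(k\Pi_1-\Pi_2)/n.
\]
By Chebyshev's inequality, $\Pi_2\le k/\eps^2+2k/\eps$ with probability at least $3/4$. The probability that $\Pi_1\ge\lambda/\eps^2+4/\eps$ is bounded away from zero. Indeed, this follows from the central limit theorem when $\lambda$ is near one, and is clear when $\lambda$ lies in a compact subset of $(0,1)$. When both events occur,
\[
\beta\big(v_1(\tau)-v_1(0)\big)\ge\frac{k\beta}{n\eps}=\Delta.
\]
So \eqref{eq:small} forces $\Delta\to0$.

\emph{(c) and (d) are equivalent.} By exchangeability, $\PP(Q_1\ge i,Q_2\ge j)=\E u_iu_j+O(1/n)$, uniformly in $i$ and $j$. So (d) is equivalent to $\sup_jV_j\to0$. This follows from (c), because $0\le u_j\le1$.

Conversely, suppose $\sup_jV_j\to0$, and fix $\eta>0$. The level sets of $j\mapsto\lfloor m_j/\eta\rfloor$ divide $\NN_0$ into at most $1+1/\eta$ intervals. By monotonicity, $\|u-m\|_\iy$ is at most $\eta$ plus the maximum of $|u_j-m_j|$ over their finite endpoints. This maximum tends to zero in probability. Hence (c) holds with $a^n=m$.
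\end{proof}

\end{document}
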